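# The Tightest Upper Bound on the Spectral Norm from Sequential and Parallel Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tight a probabilistic upper bound on $\|A\|_2$ can be if it must be valid for all matrices and is computed in $d$ sequential passes of $b$ parallel matrix-vector products. The answer is governed by $\tau=(b^{-1}\min_q\|q(A^\top A)\|_F^2)^{1/(4d)}$, where $q$ ranges over monic polynomials of degree $d$. We construct an estimator with a non-asymptotic, dimension-free calibration whose value is at most $(1+o(1))(\tau^2+2\|A\|_2^2)^{1/2}$ as $b\to\infty$. For every singular value profile with $\tau\gg\|A\|_2$, no adaptive algorithm improves even the leading constant. We also find the optimal overestimation factor for a given stable rank, the optimal number of passes for a given accuracy, and the optimal bound when the transpose is unavailable.

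## 1 Introduction and problem setting

Suppose that $A\in\mathbb R^{m\times n}$, $m\ge n$, can be accessed only through matrix-vector products (matvecs). A randomized statistic $T$ is an *upper bound of level $\delta$* if
$$\mathbb P(T<\|A\|_2)\le\delta\qquad\text{for every }A\in\mathbb R^{m\times n}.$$
Naumov, Rakhuba, Ryapolov and Samsonov [1] posed the problem of making such a bound tight with a small budget of sequential and parallel matvecs. Their Counterbalance estimator improves on Gaussian probing [2] and on a Dixon-type bound [3]. All three, however, overestimate by a factor of order $\sqrt\rho$ when the stable rank $\rho=\|A\|_F^2/\|A\|_2^2$ is large. We ask how much overestimation is unavoidable.

A *$(d,b)$-estimator* works in $d$ passes. In each pass it multiplies at most $b$ vectors by $A$ and at most $b$ vectors by $A^\top$. The vectors may depend arbitrarily on earlier passes, and arithmetic is exact. Define
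$$\tau=\tau_{d,b}(A)=\Big(\frac1b\min_{q\text{ monic},\ \deg q=d}\|q(A^\top A)\|_F^2\Big)^{1/(4d)}.\tag{1}$$
We prove the following.

- The *Gap estimator* of Section 3 has level $\delta$ for all matrices. For large $b$, its square is at most $(1+o(1))(\tau^2+2\|A\|_2^2)$ with high probability, uniformly in $A$ (Theorem 3).
- If $b$ and $\tau/\|A\|_2$ are large, no $(d,b)$-estimator of level $\delta$ stays below $(1-\varepsilon)\tau$ with probability tending to one (Theorem 4). This holds for each singular value profile separately, even for an estimator designed for that profile.
- The optimal worst-case overestimation factor is therefore $(1+o(1))\,2^{1/d-1}(\rho/b)^{1/(4d)}$ when $b$ and $\rho/b$ are large (Corollary 8). For every $b\ge2$, the optimal number of passes for a factor $\alpha>1$ is $(1+o(1))\log(\rho/b)/(4\operatorname{arccosh}\alpha)$ (Theorem 9).
- Without the transpose, the optimal dimension-free bound from $b$ matvecs is asymptotically $\sqrt u$, where $u>\sigma_1^2$ solves $\sum_i\sigma_i^4/(u-\sigma_i^2)^2=b$ (Theorem 10).

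**Notations.** The singular values of $A$, zeros included, are $\sigma_1\ge\dots\ge\sigma_n$, and $\lambda_i=\sigma_i^2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal T_j$ for the Chebyshev polynomials. "Gaussian" means standard Gaussian. Besides the Gaussian Poincaré and concentration inequalities, we use these standard facts [4, 5].

- (F1) If $G$ is Gaussian with $k$ columns, then $\mathbb E\|DG\|\le\|D\|_F+\sqrt k\|D\|$.
- (F2) Let $Z\in\mathbb R^{N\times B}$ be Gaussian, $N\ge B$. The Wishart matrix $W=Z^\top Z\sim\mathcal W(N)$ is independent of $ZW^{-1/2}$. Its density is proportional to $e^{-\phi_N}$, where $\phi_N(W)=\frac12\operatorname{tr}W-\frac{N-B-1}2\log\det W$. For a unit vector $x$, $1/(x^\top W^{-1}x)\sim\chi^2_{N-B+1}$. If $\eta<1$ and $N\ge CB/\eta^2$, then $\mathbb P(\|W/N-I\|>\eta)\le2e^{-c\eta^2N}$.

## 2 Literature review

Lanczos iterations with a random start were analyzed in [6], turned into probabilistic upper bounds in [7], and studied in block form in [8]. With $d$ passes, the classical worst-case guarantee is a factor of order $n^{1/(2d)}$. Schatten norms are another common proxy for $\|A\|_2$; see [9, §13.4]. Two ingredients of our estimators are well known. First, $d$ products determine moments of degree $2d$ [10]. Second, off-diagonal Gram entries carry information on higher moments [11].

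For non-adaptive linear sketches, an $\alpha$-approximation of the norm of an $n\times n$ matrix needs $\Theta(n^2/\alpha^4)$ measurements [12, 13]. This gives the order of our worst-case lower bound when $d=1$. Lower bounds on the total number of adaptive matvecs for related problems appear in [14–17]. Trade-offs between passes and measurements for low-rank approximation appear in [18]. These results use specially chosen hard instances. Our Lemma 5 is a version, with passes, of the block Krylov reduction of [15].

Our thresholds are of Baik–Ben Arous–Péché type [19, 20]. Detection below such thresholds is studied in [21–23], and we use the truncated second moment method as in [23]. Recovering an outlier through the reciprocal Stieltjes transform is standard [24], and gaps created by a Gaussian rank-one update were studied in [25]. Here we need a one-sided inequality for an arbitrary spectrum, whether or not it has an outlier. The use of Tverberg's theorem to make several quadratic forms scalar on one subspace comes from quantum error correction [26].

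## 3 Gap estimator

For Gaussian $X\in\mathbb R^{n\times k}$ and a polynomial $q$,
$$S=X^\top q(A^\top A)X=\sum_iq(\lambda_i)\gamma_i\gamma_i^\top,\qquad\gamma_i\text{ i.i.d. }\mathcal N(0,I_k).\tag{2}$$
The Gram matrices of $X,AX,A^\top AX,\dots$ are $X^\top(A^\top A)^jX$, so $d$ passes give $S$ for all $q$ of degree at most $d$. Many small terms in (2) mostly add a multiple of the identity, which inflates the usual estimators. We therefore use only differences of eigenvalues.

For a symmetric $S$ with eigenvalues $s_1\ge\dots\ge s_k$ and $1\le r<k$, put
$$h_r(S)=\Big(\sum_{j=1}^{k-1}\frac1{s_1-s_{\max(j,r)+1}}\Big)^{-1},$$
with $h_r=0$ if a denominator vanishes.

**Our method.** Let $b\ge4$, $r=\lfloor\sqrt b/2\rfloor$ and $k=b-2r$.

1. Run $d$ passes on $b$ independent Gaussian vectors: the $k$ columns of $X$ and $Y_1,Y_1',\dots,Y_r,Y_r'$.
2. Let $\hat q$ minimize $\widehat Q(q)=r^{-1}\sum_l(Y_l^\top q(A^\top A)Y_l')^2$ over monic $q$ of degree $d$. If the minimum is zero, take instead a monic $\hat q$ of least degree with $\widehat Q(\hat q)=0$.
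3. Form $S=X^\top\hat q(A^\top A)X$ and return
$$T^{\rm gap}=\max\{s\ge0:\ \hat q(s^2)\le\theta h_r(S)\},$$
or $0$ if this set is empty.

### 3.1 Choosing $\theta$

**Theorem 1.** *Let $M$ be a symmetric $k\times k$ matrix, $w>0$ and $\gamma\sim\mathcal N(0,I_k)$. For $\theta>1$,*
$$\mathbb P\big(\theta h_r(M+w\gamma\gamma^\top)<w\big)\le g_r(\theta):=\big(\theta^{-1}e^{1-1/\theta}\big)^{r/2}.$$

*Proof.* Take $w=1$. Let $m_1\ge\dots\ge m_k$ be the eigenvalues of $M$, and let $\xi_j$ be the coordinates of $\gamma$ in its eigenbasis. Almost surely $s_1>m_1$ and $\sum_j\xi_j^2/(s_1-m_j)=1$.

The function $\psi(z)=\sum_{j<k}(z-m_{\max(j,r)})^{-1}$ decreases from $\infty$ to $0$ on $(m_r,\infty)$. Define the deterministic point $z_0$ by $\psi(z_0)=\theta$. Interlacing gives $s_{j+1}\le m_j$, so $1/h_r\le\psi(s_1)$. The event in question thus implies $s_1<z_0$, and hence
$$1\ge\sum_{j<k}\frac{\xi_j^2}{z_0-m_{\max(j,r)}}=:\theta\sum_{j<k}a_j\xi_j^2.$$
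The $a_j$ sum to one and the $r$ largest are equal, so $a_j\le1/r$. By concavity of the logarithm, $\prod_j(1+2ya_j)\ge(1+2y/r)^r$ for $y>0$. The exponential Markov inequality bounds the probability by $e^{y/\theta}(1+2y/r)^{-r/2}$. Take $y=r(\theta-1)/2$. ∎

From now on $\theta$ solves $g_r(\theta)=\delta$. For fixed $\delta$ we have $\theta=1+O(r^{-1/2})$.

### 3.2 Size of the estimator

**Proposition 2.** *Let $\varepsilon\in(0,1)$, $r\le\sqrt k$ and $S=\sum_iw_i\gamma_i\gamma_i^\top$ with real weights. Suppose that $u>0$ satisfies*
$$\max_i|w_i|\le(1-\varepsilon)u,\qquad\sum_i\frac{w_i^2}{(u-w_i)^2}\le(1-\varepsilon)k.$$
*Then $\mathbb P(h_r(S)>(1+\varepsilon)u)\le C_\varepsilon/k$.*

*Proof.* Take $u=1$ and $k$ large. Constants depend only on $\varepsilon$. With $\nu$ the uniform law on the unit sphere of $\mathbb R^k$, put
$$L_x=e^{x^\top Sx/2}\prod_i(1-w_i)^{1/2},\qquad Z=\int L_x\,d\nu,\qquad Y=\iint_{x^\top x'\ge\varepsilon/8}L_xL_{x'}\,d\nu\,d\nu.$$
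Note that $\mathbb EZ=1$. We show that $Y/Z^2$ is exponentially small, and that a large $h_r$ would prevent this.

*Step 1: upper bound on $Y$.* Let $t_i=w_i/(1-w_i)\in(-\frac12,\frac1\varepsilon)$. If $t_i\ge0$, then
$$(1-w_i)^{1/2}e^{w_iy^2/2}=\mathbb E\,e^{c_iy-c_i^2/2},\qquad c_i\sim\mathcal N(0,t_i).$$
Write these factors of $L_x$ in this way, with $y=\gamma_i^\top x$ and independent $c_i$. Define $\tilde L_x\le L_x$ by inserting the indicator of
$$\sum_{t_i\ge0}t_ic_i^2\le\sum_{t_i\ge0}t_i^2+\varepsilon k/2,$$
and define $\tilde Z,\tilde Y$ from $\tilde L$. Bernstein's inequality gives $\mathbb E(Z-\tilde Z)\le e^{-ck}$.

Let $R=x^\top x'$. In $\mathbb E\tilde L_x\tilde L_{x'}$, the nonnegative weights contribute the truncated expectation of $e^{R\sum c_ic_i'}$. Integrating over $c'$ without truncation bounds this by $\exp\{R^2(\sum_{t_i\ge0}t_i^2+\varepsilon k/2)/2\}$. A negative weight contributes $(1-t_i^2R^2)^{-1/2}\le(1-R^2)^{-t_i^2/2}$. Therefore
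$$\mathbb E\tilde L_x\tilde L_{x'}\le(1-R^2)^{-(1-\varepsilon/2)k/2}.$$
Under $\nu\otimes\nu$, the density of $R$ is at most $\sqrt k(1-R^2)^{(k-3)/2}$. Thus $\mathbb E\tilde Z^2\le C$ and $\mathbb E\tilde Y\le e^{-ck}$. Since $Y\le\tilde Y+2Z(Z-\tilde Z)$, Markov's inequality gives $Y\le e^{-c_1k}$ outside an event of exponentially small probability.

*Step 2: lower bound on $Z$.* The Paley–Zygmund inequality for $\tilde Z$ gives $\mathbb P(Z\ge1/4)\ge c$. The squared gradient of $\log Z$ in $(\gamma_i)$ is at most $\|\sum w_i^2\gamma_i\gamma_i^\top\|$. This has mean at most $Ck$, by (F1), Gaussian concentration and $\sum w_i^2\le4k$. Hence $\operatorname{Var}\log Z\le Ck$, and so $\mathbb E\log Z\ge-C\sqrt k$. By Chebyshev's inequality, $Y/Z^2\le e^{-c_1k/2}$ with probability at least $1-C/k$.

*Step 3: consequence of a large $h_r$.* Suppose that $h_r(S)>1+\varepsilon$, and work in the eigenbasis of $S$. Let $\mu=L_x\nu/Z$, and let $\mu'$ be the probability measure proportional to $|x_1|\mu$.

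Under $\mu'$, the vector $(x_2,\dots,x_k)$ has density proportional to $\exp\{-\sum_j(s_1-s_j)x_j^2/2\}$ on the unit ball. Given the others, each coordinate is a centered normal variable restricted to a symmetric interval. Hence
$$\mathbb E_{\mu'}\sum_{j>r}x_j^2\le\sum_{j>r}\frac1{s_1-s_j}\le1-\frac\varepsilon2.$$
For $y=(x_1,\dots,x_r)$, it follows that $\mu'(\|y\|^2\ge\varepsilon/4)\ge\varepsilon/4$. Exchanging two coordinates shows that $\mathbb E_\mu x_1^2\ge\mathbb E_\mu x_j^2$, so $\mathbb E_\mu|x_1|\ge1/k$. The same event therefore has $\mu$-probability at least $\varepsilon/(4k)$.

Split this event into $C^r$ parts according to $y$, each of diameter at most $\varepsilon/8$ in $y$, and take the heaviest. Two independent points of that part satisfy $y^\top y'\ge\varepsilon/8$, and the rest of $x^\top x'$ is symmetrically distributed. Thus $Y/Z^2\ge e^{-C\sqrt k}$. For large $k$, this is incompatible with the event of Step 2. ∎

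**Theorem 3.** *The Gap estimator has level $\delta$ for all $d\ge1$, $b\ge4$ and all dimensions. For fixed $d,\delta$ and $\varepsilon>0$,*
$$\lim_{b\to\infty}\ \sup_{m,n,A}\ \mathbb P\Big(T^{\rm gap}>(1+\varepsilon)\sqrt{\tau^2+2\|A\|^2}\Big)=0.$$

*Proof.* If $T^{\rm gap}<\sigma_1$, then $\hat q(\lambda_1)>\theta h_r(S)\ge0$. Condition on $\hat q$ and $\gamma_2,\dots,\gamma_n$ in (2) and apply Theorem 1. This proves the level.

Now take $\sigma_1=1$ and $\varepsilon<1$, and let $Q(q)=\sum_iq(\lambda_i)^2$. The variable $Y_l^\top q(A^\top A)Y_l'$ has second moment $Q(q)$ and fourth moment at most $9Q(q)^2$. Apply Chebyshev's inequality in a $Q$-orthonormal basis. With probability $1-o(1)$ we get $\widehat Q=(1+o(1))Q$, uniformly over polynomials of degree at most $d$. We work on this event.

If $\tau=0$, then $\hat q$ is the minimal polynomial of $A^\top A$, so $S=0$ and $T^{\rm gap}=1$. Otherwise let $q_0,\dots,q_d$ be the monic orthogonal polynomials of $Q$. Their zeros lie in $[0,1]$, and
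$$b\tau^{4d}=Q(q_d)\le Q(x^{d-j}q_j)\le Q(q_j).$$
Since $Q(\hat q)\le(1+o(1))Q(q_d)$, we obtain $\hat q=q_d+\sum_{j<d}o(1)q_j$. The weights $w_i=\hat q(\lambda_i)$ therefore satisfy $|w_i|\le1+o(1)$ and $\sum w_i^2\le(1+o(1))k\tau^{4d}$. Also $\hat q(v)\ge(v-1)^d-o(1)v^d$ for $v\ge1$.

Proposition 2 applies with $u=(1+\varepsilon)(1+\tau^{2d})$ and $\varepsilon/3$ in place of $\varepsilon$. So $\theta h_r(S)\le(1+\varepsilon)^3(1+\tau^2)^d$ with probability $1-o(1)$. Then $v=(T^{\rm gap})^2$ satisfies
$$v-1\le(1+\varepsilon)^3(1+\tau^2)+o(1)v.$$
All estimates are uniform in $A$, and $\varepsilon$ is arbitrary. ∎

## 4 Comparison with arbitrary upper bounds on $\|A\|_2$

Let $O_1,O_2$ be independent Haar orthogonal matrices.

**Theorem 4.** *Fix $d\ge1$, $t\in(0,1)$ and $\varepsilon>0$. There is $C=C(d,t,\varepsilon)$ such that, whenever $b\ge C$ and $\tau_{d,b}(A)\ge C\|A\|>0$, every $(d,b)$-estimator $T$ of level $\delta$ satisfies*
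$$\mathbb P\big(T(O_1AO_2)\ge t\,\tau_{d,b}(A)\big)\ge(1-\delta)^2(1-t^{4d})-\varepsilon.$$

For rotation-invariant estimators, such as $T^{\rm gap}$ and those in [1], the conclusion holds for $A$ itself. If $\tau<C\|A\|$, Theorem 3 already places $T^{\rm gap}$ within a constant factor of $\|A\|$.

To prove Theorem 4, we replace $\sigma_n$ by $t\tau$ and show that the change cannot be detected reliably.

### 4.1 Three lemmas

Put $B=2db$. Split $\{1,\dots,B\}$ into $2d$ groups of size $b$, one for each side (right or left) and each pass. For independent $z_i\sim\mathcal N(0,I_B)$ and a polynomial $p$, set $H(p)=\sum_{i\le n}p(\sigma_i)z_iz_i^\top$. Divide the entries of a $B\times B$ matrix into three classes.

| Class $c$ | The two indices | Degrees $I_c$ |
|---|---|---|
| 1 | same side, both in pass 1 | $0,2,\dots,2d$ |
| 2 | same side, not both in pass 1 | $0,2,\dots,2d-2$ |
| 3 | opposite sides | $1,3,\dots,2d-1$ |

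Let $\mathcal M_c$ set all entries outside class $c$ to zero. The *data* are the matrices $\mathcal M_cH(x^l)$, for $c=1,2,3$ and $l\in I_c$.

**Lemma 5.** *The output $T(O_1AO_2)$ can be simulated from the data by a randomized rule that does not depend on the singular values.*

*Proof.* Every query is a product with $ODO^\top$, where $D=\begin{pmatrix}0&\Sigma^\top\\ \Sigma&0\end{pmatrix}$, $\Sigma$ is the diagonal SVD factor of $A$, and $O$ is block diagonal with Haar blocks. To each index $a$, of pass $t_a$, attach a Gaussian vector $g_a$ on its side whose first $n$ coordinates are $(z_{ia})_i$.

We sample $O$ gradually. At any moment, $O^\top$ has been defined on the span $K$ of the processed queries and answers. On each side, the rest of $O^\top$ is a uniformly random isometry between the complements.

In each pass, first process the queries in turn. If a query has a nonzero component orthogonal to $K$, normalize this component. To define its image under $O^\top$, take an unused $g_a$ of this side and pass, project it onto $(O^\top K)^\perp$, and normalize.

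Then process the answers. For a query $x$, if $DO^\top x\notin O^\top K$, let $O$ send its normalized new component to a uniform unit vector in $K^\perp$ on the appropriate side.

Both operations have the correct conditional law. By induction, all vectors in $O^\top K$ are known linear combinations of the $D^lg_a$ with $l\le d+1-t_a$. Producing the answers requires only the inner products of these vectors, and each is zero or an entry of the data. The one exception is the contribution of the last $m-n$ left coordinates to $g_a^\top g_{a'}$, which the simulator samples independently. ∎

In the next two lemmas, $\gamma,\gamma'$ are independent $\mathcal N(0,I_B)$ vectors, $P=\gamma\gamma^\top$, $P'=\gamma'\gamma'^\top$, and $\Gamma\subset\{\|\gamma\|^2\le2B\}$. We write $\mathbb E_\Gamma$ for the expectation with the indicator of $\{\gamma,\gamma'\in\Gamma\}$ inserted. For a function $F$ of a symmetric matrix, put
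$$\partial F=F(P+P')-F(P)-F(P')+F(0).$$

**Lemma 6.** *Let $\omega$ be independent of $\gamma$ and have density $f=e^{-\Phi}$ on a Euclidean space. Let $\Delta$ be a linear map from symmetric matrices to this space. Suppose that $\Omega-\Delta(P)\subset\Omega'$ for $\gamma\in\Gamma$, and that $\Phi$ is finite on $\Omega'+\Delta(X)$ for $\|X\|\le4B$. Put*
$$\beta=1-\mathbb P(\omega\in\Omega)\mathbb P(\gamma\in\Gamma),\qquad\chi=\sup_{\omega\in\Omega'}\mathbb E_\Gamma\exp\{\partial\,\Phi(\omega+\Delta(\cdot))\}.$$
*Then for every measurable $\varphi$ with values in $[0,1]$,*
$$\mathbb E\varphi(\omega+\Delta(P))\le\beta+\sqrt{\chi\,\mathbb E\varphi(\omega)},\qquad|\mathbb E\varphi(\omega+\Delta(P))-\mathbb E\varphi(\omega)|\le\beta+\sqrt{\chi-1+2\beta}.$$

*Proof.* The function $g(\omega)=\mathbb E_\gamma[\mathbf 1_\Gamma\,(f\mathbf 1_\Omega)(\omega-\Delta(P))]$ is the density of a part of the law of $\omega+\Delta(P)$, of mass $1-\beta$. Expand $g^2$ and translate the integration variable by $\Delta(P+P')$:
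$$\int\frac{g^2}f=\mathbb E_\Gamma\int f(\omega)\,e^{\partial\Phi(\omega+\Delta(\cdot))}\,\mathbf 1_\Omega(\omega+\Delta(P))\,\mathbf 1_\Omega(\omega+\Delta(P'))\,d\omega\le\chi.$$
Apply the Cauchy–Schwarz inequality to $\int\varphi g$ and to $\int|g-f|$. ∎

A *series* is an expression $F(X)=\sum_\alpha c_\alpha M_{\alpha,0}XM_{\alpha,1}\cdots XM_{\alpha,k_\alpha}$, with fixed $B\times B$ matrices of norm at most one. Its *weight* is $\sum_\alpha|c_\alpha|(4B)^{k_\alpha}$. The weight is subadditive and submultiplicative, and it bounds $\|F(X)\|$ for $\|X\|\le4B$. Each $\mathcal M_c$ is a signed sum of at most four maps $X\mapsto\Pi X\Pi'$ with coordinate projections, so it multiplies weights by at most four.

**Lemma 7.** *If $F$ has weight $w<B$, then $\mathbb E_\Gamma\exp|\partial\operatorname{tr}F|\le(1-w/B)^{-1/2}$.*

*Proof.* A monomial of degree $k$ contributes fewer than $2^k$ words, each containing both $P$ and $P'$. The trace of such a word is a cyclic product of $k$ bilinear forms. At least two are of the form $\gamma^\top M\gamma'$ with $\|M\|\le1$, and each of the others is bounded by $2B$.

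Since $|xy|\le(x^2+y^2)/2$, the quantity $|\partial\operatorname{tr}F|$ is at most $w/(4B^2)$ times a convex combination of terms $(\gamma^\top M\gamma')^2$. Given $\gamma\in\Gamma$, each $\gamma^\top M\gamma'$ is centered normal with variance at most $2B$. Jensen's inequality finishes the proof. ∎

We apply these lemmas through the expansion
$$\phi_N(W+X)-\phi_N(W)=\tfrac12\operatorname{tr}\big((I-(N-B-1)W^{-1})X\big)+\frac{N-B-1}2\sum_{k\ge2}\frac{(-1)^k}k\operatorname{tr}(W^{-1}X)^k.\tag{3}$$

### 4.2 Proof of Theorem 4

For an arbitrary spectrum, the data have no convenient density. We group the singular values into cells and treat most of each cell as an approximate Wishart matrix. A small reserve in each cell supplies an exact Wishart matrix, and these absorb the approximation error.

Take $\sigma_1=1$ and fix a small $\eta>0$. Constants in $O(\cdot)$ and $\asymp$ depend only on $d$. The symbol $o(1)$ refers to $\min(b,\tau)\to\infty$ with $\eta$ fixed.

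*Step 1: cells.* Let $\pi_0,\dots,\pi_{2d}$ be the monic orthogonal polynomials of the measure $\frac12\sum_i(\delta_{\sigma_i}+\delta_{-\sigma_i})$. Each $\pi_l$ has the parity of $l$, and its zeros lie in $[-1,1]$. In the corresponding $L^2$ norm,
$$\|\pi_l\|^2\ge\|x^{2d-l}\pi_l\|^2\ge\|\pi_{2d}\|^2=b\tau^{4d}.$$
The orthonormal polynomials $p_l=\pi_l/\|\pi_l\|$ therefore satisfy
$$|p_l(x)|\le\max(1,|x|)^l\,b^{-1/2}\tau^{-2d}.\tag{4}$$
The data are equivalent to the matrices $\mathcal M_cH(p_l)$, $l\in I_c$.

Put $v_i=(p_l(\sigma_i))_{l=0}^{2d}$. Then $\sum_i\|v_i\|^2=2d+1$ and $0<\|v_i\|\le\varrho:=\sqrt{(2d+1)/b}\,\tau^{-2d}$. For each integer $\nu\ge0$, cut the shell $2^{-\nu-1}\varrho<\|v\|\le2^{-\nu}\varrho$ into at most $C_{d,\eta}$ cells of diameter at most $\eta2^{-\nu}\varrho$.

Call such a cell *heavy* if it contains at least $2^\nu\tau B$ of $v_1,\dots,v_{n-1}$. The vectors in the other cells, together with $v_n$, have total squared norm $O(C_{d,\eta}\tau B\varrho^2)=o(1)$. We condition on the $z_i$, $i<n$, in the non-heavy cells. Index the heavy cells by $j$, and let $n_j$ be their sizes. Split cell $j$ into a *reserve* of $\lceil\eta n_j\rceil$ indices and a *main part* of $N_j=n_j-\lceil\eta n_j\rceil$ indices.

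*Step 2: Wishart coordinates.* Tverberg's theorem [27] states that any $(K-1)(2d+2)+1$ or more points of $\mathbb R^{2d+1}$ can be split into $K$ groups whose convex hulls have a common point. Apply it to reserve $j$ with $K=\lfloor\eta n_j/(2d+2)\rfloor$, and call the common point $\bar v_j$. Throughout the cell, $\|v_i-\bar v_j\|=O(\eta\|\bar v_j\|)$.

Let $Z$ have rows $z_i^\top$ and let $D_l=\operatorname{diag}(p_l(\sigma_i))$, with $i$ in the reserve. The square roots of the convex coefficients form $K$ unit vectors with disjoint supports. On their span $E$, the compression of each $D_l$ is $\bar v_{jl}I$.

Condition on the projection $\Pi_{E^\perp}Z$. Choose a subspace $E'\subset E$, orthogonal to all columns of all $D_l\Pi_{E^\perp}Z$, of dimension
$$N_j'=K-(2d+1)B\asymp\eta n_j.$$
Condition also on $\Pi_{E\ominus E'}Z$. All cross terms with $\Pi_{E'}Z$ vanish, so
$$Z^\top D_lZ=\bar v_{jl}W_j'+\text{const},\qquad W_j'=Z^\top\Pi_{E'}Z\sim\mathcal W(N_j').$$

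For the main part, write its matrix of rows as $UW_j^{1/2}$ with $W_j\sim\mathcal W(N_j)$, and condition on $U$. Its contribution to $H(p_l)$ is $\bar v_{jl}W_j+W_j^{1/2}R_{jl}W_j^{1/2}$, where $R_{jl}$ is fixed and $\|R_{jl}\|=O(\eta\|\bar v_j\|)$.

Altogether, the first $n-1$ indices contribute
$$\sum_j\bar v_{jl}(W_j+W_j')+F_l(W)+\text{const},\qquad F_l(W)=\sum_jW_j^{1/2}R_{jl}W_j^{1/2},$$
with independent Wishart matrices. All bounds below are uniform in the conditioning.

*Step 3: making the data affine.* By orthonormality and Step 1,
$$G_c:=\Big(\sum_jn_j\bar v_{jl}\bar v_{jl'}\Big)_{l,l'\in I_c}=I+O(\eta).$$
For a tuple $Y=(Y_l)$ of symmetric matrices, define
$$\mathcal L_jY=n_j\sum_c\sum_{l,l'\in I_c}\bar v_{jl}(G_c^{-1})_{ll'}\mathcal M_cY_{l'}.$$
Then $\sum_j\bar v_{jl}\mathcal M_c\mathcal L_jY=\mathcal M_cY_l$ for $l\in I_c$.

Put $V_j=W_j'+\mathcal L_jF(W)$ and $\omega=(W_j,V_j)_j$. The data of the first $n-1$ indices become the affine function $\mathcal M_c\sum_j\bar v_{jl}(W_j+V_j)+\text{const}$ of $\omega$. The change of variables is a shear, so $\omega$ has density $e^{-\Phi}$ with
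$$\Phi(\omega)=\sum_j\phi_{N_j}(W_j)+\sum_j\phi_{N_j'}\big(V_j-\mathcal L_jF(W)\big)+\text{const}.$$
Now let the $n$-th singular value be $s\in[0,\tau]$, and let $z_n=\gamma$. The full data are the same affine function evaluated at $\omega+\Delta(P)$. Here $\Delta(P)$ leaves each $V_j$ unchanged and adds $\Delta_j(P)=\mathcal L_j\big((p_l(s)P)_l\big)$ to $W_j$.

*Step 4: the good set.* Put
$$\Xi_l=\sum_jn_j\bar v_{jl}\big(I-(N_j'-B-1)W_j'^{-1}\big).$$
For a large constant $C_0=C_0(d)$, let $\Omega$ be the set on which, for all $j$ and $l$,
$$\|W_j/N_j-I\|\le\eta,\qquad\|W_j'/N_j'-I\|\le\eta,\qquad\|\Xi_l\|\le C_0\sqrt{B/\eta}.$$
Define $\Omega'$ by doubling the three thresholds. By (F2), the first two conditions fail with probability at most $\sum_\nu4C_{d,\eta}\exp(-c\eta^32^\nu\tau B)=o(1)$.

For the third, fix a unit vector $x$ and put $\kappa_j=N_j'-B+1$. Then $x^\top\Xi_lx=\sum_jn_j\bar v_{jl}(1-(\kappa_j-2)/\chi^2_{\kappa_j})$, with independent chi-squared variables. It has mean zero and variance $O(1/\eta)$.

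Replace each $\chi^2_{\kappa_j}$ by $\max(\chi^2_{\kappa_j},\kappa_j/2)$, which changes nothing under the second condition. The resulting sum has median $O(\eta^{-1/2})$ and is distributed as an $O(\eta^{-1/2})$-Lipschitz function of a Gaussian vector. Gaussian concentration and a $\frac14$-net of $9^B$ unit vectors now give $\mathbb P(\Omega)=1-o(1)$.

*Step 5: expansion of $\Phi$.* Write $[w]$ for any series of weight $O(w)$, and put $a_j=\sqrt B\|\bar v_j\|$. Then $\max_ja_j=o(1)$ and $\sum_jn_ja_j^2=O(B)$. By (4), $|p_l(s)|\le\tau^{l-2d}b^{-1/2}$, so
$$\Delta_j(X)=n_j\bar v_{j,2d}\,p_{2d}(s)\,\mathcal M_1X+[\eta n_ja_j]=[n_ja_j].$$

Fix $\omega\in\Omega'$. The binomial series around $N_jI$ gives $(W_j+\Delta_j)^{1/2}-W_j^{1/2}=[\sqrt{n_j}\,a_j]$. Hence
$$F_l(W+\Delta)-F_l(W)=\Big[\eta\sum_jn_j\|\bar v_j\|a_j\Big]=[\eta\sqrt B].$$
It follows that $W_j'$ changes by
$$-\mathcal L_j\big(F(W+\Delta)-F(W)\big)=[\eta n_ja_j]=[N_j'a_j].$$
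So for $\|X\|\le4B$, the matrices $W_j/N_j$ and $W_j'/N_j'$ change by $O(a_j)$, and $\Xi_l$ changes by $O(\sqrt B)$. For small $\eta$, this verifies the assumptions of Lemma 6 on $\Omega$ and $\Omega'$.

Insert these changes in (3). There are four kinds of terms.

- The first-order terms of the reserves sum to
$$-\tfrac12\sum_c\sum_{l,l'\in I_c}(G_c^{-1})_{ll'}\operatorname{tr}\big(\Xi_l\,\mathcal M_c(F_{l'}(W+\Delta)-F_{l'}(W))\big)=\operatorname{tr}[\sqrt\eta B].$$
- Their higher-order terms sum to $\operatorname{tr}[\sum_jN_j'a_j^2]=\operatorname{tr}[\eta B]$.
- The first-order terms of the main parts are linear in $X$, so $\partial$ annihilates them.
- Since $W_j^{-1}\Delta_j=\bar v_{j,2d}\,p_{2d}(s)\mathcal M_1X+[\eta a_j]$, their higher-order terms sum to $\frac14p_{2d}(s)^2\operatorname{tr}(\mathcal M_1X)^2+\operatorname{tr}[\eta B]$.

Let $\gamma_{(1)},\gamma_{(2)}\in\mathbb R^b$ be the two first-pass groups of $\gamma$. We have shown that
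$$\partial\,\Phi(\omega+\Delta(\cdot))=\tfrac12p_{2d}(s)^2\sum_{e=1}^2\big(\gamma_{(e)}^\top\gamma_{(e)}'\big)^2+\partial\operatorname{tr}[\sqrt\eta B].\tag{5}$$

*Step 6: combining the bounds.* Let $\Gamma$ be the set where $\|\gamma\|^2\le2B$ and $\|\gamma_{(e)}\|^2\le(1+\eta)b$ for $e=1,2$. Then $\beta=o(1)$. Given $\gamma\in\Gamma$, the two inner products in (5) are independent centered normal variables of variance at most $(1+\eta)b$. Hölder's inequality with exponents $(1-\eta^{1/4})^{-1}$ and $\eta^{-1/4}$, together with Lemma 7, gives
$$\chi\le\Big(1-\frac{1+\eta}{1-\eta^{1/4}}\,b\,p_{2d}(s)^2\Big)^{-1}\big(1+O(\eta^{1/4})\big),$$
provided the first bracket is positive.

Let $\varphi(\omega)$ be the probability that the simulator of Lemma 5 outputs at least $t\tau$ on the data determined by $\omega$. Extend the simulator arbitrarily where it is undefined. By Jensen's inequality, the conclusions of Lemma 6 survive averaging over the conditioning.

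First take $s=t\tau$. The matrix then has norm $t\tau$, so $\mathbb E\varphi(\omega+\Delta(P))\ge1-\delta$. By (4), $b\,p_{2d}(s)^2\le t^{4d}$. The first inequality of Lemma 6 yields
$$\mathbb E\varphi(\omega)\ge(1-\delta)^2(1-t^{4d})-O(\eta^{1/4})-o(1).$$

Next take $s=\sigma_n$, which gives the original matrix. Now $b\,p_{2d}(s)^2\le\tau^{-4d}$. By the second inequality of Lemma 6, $\mathbb P(T(O_1AO_2)\ge t\tau)$ differs from $\mathbb E\varphi(\omega)$ by at most $O(\eta^{1/8})+o(1)$. Choose $\eta$ small, and then $C$ large. ∎

## 5 Practical usage of the bounds

### 5.1 Prescribed stable rank

**Corollary 8.** *Fix $d$ and $\delta$, and let $b\to\infty$ and $\rho/b\to\infty$. Consider the overestimation factors that a $(d,b)$-estimator of level $\delta$ can guarantee, with probability $1-o(1)$, on matrices of all sizes with stable rank at most $\rho$. The optimal one is*
$$(1+o(1))\,2^{1/d-1}(\rho/b)^{1/(4d)},$$
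*and the Gap estimator attains it without knowing $\rho$.*

*Proof.* Take $\sigma_1=1$. The choice $q(x^2)=2^{2-2d}x\mathcal T_{2d-1}(x)$ in (1) gives $b\tau^{4d}\le2^{4-4d}\rho$.

For the converse, let $x_j=\cos\frac{j\pi}{2d-1}$ for $0\le j<d$. Put $a_0=\frac1{2d-1}$ and $a_j=\frac2{2d-1}$ for $j\ge1$. Give $x_j$ the multiplicity $\lfloor\rho a_j/x_j^2\rfloor$, and add zero singular values. As their number grows, the minimum in (1) tends to the minimum over $q(x^2)=xf(x)$, with $f$ odd and monic of degree $2d-1$.

Discrete Chebyshev orthogonality gives $\sum_j(-1)^ja_jf(x_j)=2^{2-2d}$. Since $\sum a_j=1$, we get $\sum_ja_jf(x_j)^2\ge2^{4-4d}$. Thus $b\tau^{4d}\ge(1-o(1))2^{4-4d}\rho$. Apply Theorems 3 and 4. ∎

### 5.2 Prescribed accuracy

The next result allows $d$ to grow and $b$ to be as small as two.

**Theorem 9.** *Let $\alpha>1$ and $b\ge2$.*

*(i) If $\mathcal T_{2d}(\alpha)\ge C_\delta\,d\,(1+\sqrt{\rho/b})$, some $(d,b)$-estimator of level $\delta$ satisfies $\mathbb P(T>\alpha\|A\|)\le\delta$ for all $A$ of stable rank at most $\rho$.*

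*(ii) If $db\ge C$ and $\mathcal T_{2d}(\alpha)<c\,d^{-1}\sqrt{n/b}$, no $(d,b)$-estimator satisfies $\mathbb P(\|A\|\le T\le\alpha\|A\|)\ge2/3$ for all $A\in\mathbb R^{n\times n}$. Here $c,C>0$ are absolute constants.*

*In particular, for fixed $\alpha$ and $\delta\le1/6$, the optimal number of passes as $\rho/b\to\infty$ is*
$$\frac{\log(\rho/b)}{4\operatorname{arccosh}\alpha}+O(\log\log(\rho/b)).$$

For $\rho=n$ and $b=2$, this is half the number given by the classical Lanczos bound.

*Proof.* (i) Let $k=\lfloor b/2\rfloor$ and $f(x)=x\mathcal T_{2d-1}(x)$. Take independent Gaussian $X,Y\in\mathbb R^{n\times k}$. Since $f$ is even, $d$ passes determine
$$M(v)=X^\top f\big(\alpha(A^\top A)^{1/2}/v\big)Y=\sum_if(\alpha\sigma_i/v)\,x_iy_i^\top$$
for all $v>0$, where $x_i,y_i$ are independent $\mathcal N(0,I_k)$ vectors. Let $\kappa\ge c_\delta k$ be the $\delta$-quantile of $\|x_1\|\|y_1\|$. Return $T=\sup\{v:\|M(v)\|\ge\kappa f(\alpha)\}$, with $\sup\emptyset=0$.

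Given everything except $x_1$, the vector $M(\sigma_1)y_1/\|y_1\|$ is a translate of $f(\alpha)\|y_1\|x_1$. Translation does not increase the Gaussian measure of a centered ball. So $\mathbb P(\|M(\sigma_1)\|<\kappa f(\alpha))\le\delta$, which proves the level.

For $v\ge\alpha\sigma_1$, the bound $|f(x)|\le|x|$ on $[-1,1]$ and two applications of (F1) give $\mathbb E\|M(v)\|\le k+2\sqrt{k\rho}$. Moreover, $M(v)$ is a polynomial of degree at most $d$ in $(\alpha\sigma_1/v)^2\in[0,1]$. Interpolate it at $d+1$ nodes maximizing the Vandermonde determinant, whose Lagrange polynomials are bounded by one. Then
$$\mathbb E\sup_{v\ge\alpha\sigma_1}\|M(v)\|\le(d+1)(k+2\sqrt{k\rho}).$$
Markov's inequality and $f(\alpha)\ge\mathcal T_{2d}(\alpha)/2$ finish the proof.

(ii) Let $\ell_0,\dots,\ell_{2d}$ be the Lagrange polynomials of the nodes $x_j=\cos\frac{j\pi}{2d}$. For $s\ge1$ we have $\sum_j|\ell_j(s)|=\mathcal T_{2d}(s)$. Take the singular values $x_0,\dots,x_d$, each with multiplicity $N=\lfloor(n-1)/(d+1)\rfloor$, one further value $s$, and zeros for the rest. Condition on the $z_i$ of these extra zeros.

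Without $s$, the data are an affine function of independent $W_0,\dots,W_d\sim\mathcal W(N)$. Let $J$ be diagonal, equal to $1$ on right indices and $-1$ on left indices. By interpolation and parity, adding $s$ amounts to the shifts
$$\Delta_j(P)=\ell_j(s)P+\ell_{2d-j}(s)JPJ\quad(j<d),\qquad\Delta_d(P)=\ell_d(s)P.$$
Their weights sum to at most $4B\mathcal T_{2d}(s)$. For $s=1$ and for $s$ slightly above $\alpha$, the hypothesis gives $B\mathcal T_{2d}(s)^2=O(c^2N)$, with an absolute implied constant.

Take $\Omega=\{W_j\succeq NI/2\ \forall j\}$, $\Omega'=\{W_j\succeq NI/4\ \forall j\}$ and $\Gamma=\{\|\gamma\|^2\le2B\}$. On $\Omega'$, the nonlinear terms of (3) have total weight $O(B^2\mathcal T_{2d}(s)^2/N)=O(c^2B)$. For small $c$ and large $C$, Lemmas 5–7 show that the output laws for the two values of $s$ are at total variation distance below $1/3$. But $\mathbb P(T\le\alpha)$ would have to be at least $2/3$ for the first value and at most $1/3$ for the second.

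The last statement follows by taking $n=\lfloor\rho\rfloor$ and using $\mathcal T_{2d}(\alpha)=\cosh(2d\operatorname{arccosh}\alpha)$. ∎

**Remark.** Cross terms also help at the budget of [1], which is two sequential matvecs and one parallel matvec. For independent Gaussian vectors $X,Y$, put
$$T=\theta\,|\langle A^\top Y,A^\top AX\rangle|^{1/3}=\theta\Big|\sum_i\sigma_i^3x_iy_i\Big|^{1/3}.$$
By the translation argument above, its worst-case underestimation probability is exactly $\mathbb P(|x_1y_1|<\theta^{-3})$. This is below $0.05$ for $\theta=4.1$. Jensen's inequality gives $\mathbb ET\le\theta\rho^{1/6}\|A\|$. For $\|A\|=1$ and $\rho=220$, the mean absolute error is therefore below $9.2$. The value reported in [1] for Counterbalance on a Jacobian of this stable rank is $25.82$. For $\rho$ near one, Counterbalance remains tighter.

### 5.3 Bounds without the transpose

For $A\ne0$, let $u_b>\lambda_1$ solve
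$$\sum_i\frac{\lambda_i^2}{(u_b-\lambda_i)^2}=b.$$
This is the outlier threshold of the generalized spiked covariance model [20]. It satisfies $u_b\le\|A\|^2(1+\sqrt{\rho/b})$, with equality when all nonzero singular values coincide.

**Theorem 10.** *Fix $\delta,t,\varepsilon\in(0,1)$.*

*(i) Let $X\in\mathbb R^{n\times b}$ be Gaussian, and let $r,\theta$ be as in Section 3. The statistic defined by $T^2=\theta h_r((AX)^\top AX)$ has level $\delta$, and $\sup_A\mathbb P(T^2>(1+\varepsilon)u_b)\to0$ as $b\to\infty$.*

*(ii) Let $b\ge b_0(t,\varepsilon)$, and pad any $A\ne0$ with zeros to a sufficiently large size $n'\times n'$. Every estimator of level $\delta$ that makes $b$ adaptive matvecs, none with the transpose, satisfies*
$$\mathbb P\big(T(O_1AO_2)^2\ge t\,u_b\big)\ge(1-\delta)^2\sqrt{1-t^2}-\varepsilon.$$

*Proof.* Part (i) follows from Theorem 1 and from Proposition 2 with $u=(1+\varepsilon')u_b$ for small $\varepsilon'>0$.

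For (ii), let $u=tu_b$. We may assume $u>\lambda_1$, since otherwise the level gives the claim. We may also assume that the queries are orthonormal.

Sample the rotations gradually, as in Lemma 5. The rotated queries then form a uniformly random $b$-frame, and the output can be simulated from the Gram matrix of the answers. As $n'\to\infty$, the first $n$ rows of the frame, multiplied by $\sqrt{n'}$, converge in total variation to a Gaussian $G\in\mathbb R^{n\times b}$ [28]. So it suffices to consider the observation $G^\top\Lambda G$, where $\Lambda=\operatorname{diag}(\lambda_i)$.

Put $t_i=\lambda_i/(u-\lambda_i)$ and $Q=\sum t_i^2$. Since $u-\lambda_i\le t(u_b-\lambda_i)$, we have $Q\ge b/t^2$. Let $c_i=\pm\sqrt{t_i/Q}$ with independent uniform signs. The spectrum of $\Lambda'=\Lambda^{1/2}(I+cc^\top)\Lambda^{1/2}$ does not depend on the signs. It contains $u$, because $\sum\lambda_ic_i^2/(u-\lambda_i)=1$.

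The observation for this spectrum has the law of $(G+c\gamma^\top)^\top\Lambda(G+c\gamma^\top)$, with $\gamma\sim\mathcal N(0,I_b)$. Restrict $\gamma$ to $\Gamma=\{\|\gamma\|^2\le(1+\eta)b\}$ for small $\eta$. The likelihood ratio of $G+c\gamma^\top$ to $G$ then has second moment
$$\mathbb E_\Gamma\,e^{(c^\top c')(\gamma^\top\gamma')}\le\mathbb E_\Gamma\,e^{(\gamma^\top\gamma')^2/(2Q)}\le\big(1-(1+\eta)t^2\big)^{-1/2},$$
where we used $\cosh x\le e^{x^2/2}$ and $\sum c_i^4=1/Q$. For the spectrum of $\Lambda'$, the estimator must return $T^2\ge u$ with probability at least $1-\delta$. The Cauchy–Schwarz argument of Lemma 6 concludes the proof. ∎

## 6 Conclusion

Whenever a budget of $d$ passes and many probes forces a large overestimate, the quantity $\tau_{d,b}(A)$ gives its size, including the constant. The Gap estimator attains it with a calibration that depends only on $b$ and $\delta$. In the worst case the factor is of order $(\rho/b)^{1/(4d)}$, and two probes already achieve this exponent in $\rho$.

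The sharp constants in Theorems 3, 4 and 10 are asymptotic in $b$. When the transpose is available and $\tau$ is comparable to $\|A\|_2$, the optimum for an individual spectrum is determined here only up to a factor depending on $d$. Its exact value in that regime remains open, as do the best constants for a fixed small $b$.
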